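# Critical Thresholds of Dynamic Event-Triggered Resource Allocation: 1/4 for One-to-One, NP-Hard to Compute for One-to-All

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guo et al. proposed a one-to-all and a one-to-one dynamic event-triggered (DET) strategy for the resource allocation problem (RAP), and gave both the same bound 1/4 on the triggering threshold. This paper asks for the *critical threshold* of a connected undirected graph: the common threshold at which convergence first fails for some smooth strongly convex costs and some initial state. Firstly, the one-to-all value is shown to lie between $1/(2\lambda_n)$ and $n/(8\,\mathrm{mc})$, where $n$ is the number of agents, $\lambda_n$ the largest Laplacian eigenvalue and $\mathrm{mc}$ the maximum cut. It equals $1/(2\lambda_n)$ exactly when the eigenvalue bound on the maximum cut is tight. Secondly, for any fixed positive gains of the dynamic variable, this value is NP-hard to approximate within some constant factor larger than one, even on unweighted graphs. Furthermore, the one-to-one value is 1/4 on every graph. When nonzero initial measurement errors are allowed, the link-dependent thresholds that guarantee convergence are characterized exactly by a signed Laplacian. Finally, closed-form examples are given, including a divergent one-to-all execution with threshold below 1/4.

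**Keywords:** resource allocation problem; dynamic event-triggered; critical threshold; maximum cut; signed Laplacian

## 1. Introduction

In the resource allocation problem (RAP), a group of agents divides a fixed demand so as to minimize the sum of their costs. Economic dispatch is the standard example. The optimum is reached when all marginal costs agree, so the problem can be solved by a consensus flow on the marginal costs, which meets the demand at all times [1].

Event-triggered strategies run such flows on sampled values. A value is refreshed only when its error is large compared with the local disagreement [2,3]. Dynamic event-triggered (DET) strategies, introduced by Girard [4], add an internal variable that postpones events. For consensus, Yi et al. [5] proved convergence of a DET strategy whose threshold coefficient at agent $i$ is below $1/(4d_i)$, where $d_i$ is the degree. Guo et al. [6] studied two DET strategies for the RAP. In the *one-to-all* strategy an agent updates all its neighbors together, and in the *one-to-one* strategy each directed link has its own trigger. For both, [6] states that thresholds up to 1/4 suffice. Recent work treats general convex costs on switching graphs [7] and edge-based triggers with positive minimum inter-event times [8].

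These results give sufficient conditions. Since a larger threshold lets an agent stay silent longer, it is natural to ask how large it can really be, and whether the two strategies of [6] have the same answer. The failure of a Lyapunov estimate does not settle this, because measurement errors come from past states and cannot be chosen freely. To our knowledge, neither the critical thresholds nor the complexity of computing them has been studied. The contributions are as follows, for connected undirected graphs and twice continuously differentiable, strongly convex costs.

1. The critical one-to-all threshold satisfies $1/(2\lambda_n)\le c_{\rm all}\le n/(8\,\mathrm{mc})$ and $c_{\rm all}<1/\lambda_n$. The lower bound is attained if and only if $\mathrm{mc}=n\lambda_n/4$. Otherwise we prove convergence beyond it, by an explicit margin (Theorems 1 and 2). In particular, the constant 1/4 in [6, Theorem 1] is too large on every unweighted graph with at least three nodes.
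2. For fixed positive gains of the dynamic variable, there is $\delta>0$ such that approximating $c_{\rm all}$ within a factor below $1+\delta$ is NP-hard, even on unweighted graphs (Theorem 3). Thus, unless P = NP, every design rule checkable in polynomial time is conservative on some graphs.
3. The critical one-to-one threshold is 1/4 on every graph. For link-dependent thresholds, with nonzero initial errors allowed, one eigenvalue computation decides convergence (Theorem 4).

Several ingredients are known. Adding the dynamic variables to a Lyapunov function, and using them to exclude Zeno behavior, follows [4–6]. The sufficiency of $c<1/(2\lambda_n)$ is a routine use of that method. The inequality $\mathrm{mc}\le n\lambda_n/4$ is due to Mohar and Poljak [9]. Delorme and Poljak [10] used Gram matrices to show that tightness of a refinement of it is NP-complete to decide on weighted graphs, and we borrow that device. Hardness is also known for interval matrices [11] and for general classes of hybrid systems [12]. Here the protocol is fixed, and the input is only a graph and a threshold.

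Section 2 states the problem. Sections 3 and 4 treat the one-to-all and one-to-one strategies. Section 5 gives examples, and Section 6 concludes.

**Notation 1.** Table 1 lists the main symbols.

**Table 1.** Notation.

| Symbol | Description |
|---|---|
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_1$ | Euclidean norm and $\ell_1$ norm |
| $\mathbf 1$, $\mathbf 1^\perp$ | All-ones vector and the subspace of zero-sum vectors |
| $a^+$ | $\max\{a,0\}$ |
| $\sum_{\{i,j\}}$, $\sum_{(i,j)}$ | Sums over edges and over directed links |
| Sign vector | A vector with all entries in $\{-1,1\}$ |

## 2. Preliminaries

### 2.1. Algebraic Graph Theory

Let $\mathcal G$ have $n\ge2$ nodes, weights $a_{ij}=a_{ji}\ge0$, degrees $d_i=\sum_ja_{ij}$ and maximum degree $d_{\max}$. It is *unweighted* if all $a_{ij}\in\{0,1\}$. Its Laplacian $L$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. Put
$$\|u\|_L^2=u^\top Lu,\qquad q_i(u)=\sum_ja_{ij}(u_i-u_j)^2 .$$
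By direct summation and the Cauchy–Schwarz inequality,
$$\sum_iq_i(u)=2\|u\|_L^2,\qquad (Lu)_i^2\le d_i\,q_i(u).\tag{1}$$

The maximum cut is $\mathrm{mc}=\frac14\max_s s^\top Ls$, where $s$ ranges over sign vectors. Hence $\mathrm{mc}\le n\lambda_n/4$, with equality exactly when some sign vector is an eigenvector for $\lambda_n$. We also use the largest eigenvalue of the graph 3-Laplacian,
$$\Lambda=\max_{w\ne0}\frac{\sum_{\{i,j\}}a_{ij}|w_i-w_j|^3}{\sum_i|w_i|^3}\ \ge\ \frac{8\,\mathrm{mc}}n.\tag{2}$$
The inequality follows by restricting $w$ to sign vectors.

### 2.2. Problem Statement

The RAP is to minimize $F(x)=\sum_if_i(x_i)$ subject to $\sum_ix_i=D$.

**Assumption 1.** *The graph $\mathcal G$ is connected and undirected.*

**Assumption 2.** *Each $f_i:\mathbb R\to\mathbb R$ is twice continuously differentiable, with $f_i''\ge m>0$.*

Write $\phi_i=f_i'(x_i)$. At the optimum $x^*$, all $\phi_i$ equal a common value $\phi^*$. For feasible $x$, the function $V=F(x)-F(x^*)$ satisfies
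$$\frac m2\|x-x^*\|^2\le V\le\frac{\|\phi\|_L^2}{2m\lambda_2}.\tag{3}$$
Both bounds follow from strong convexity and $x-x^*\in\mathbf 1^\perp$.

After eliminating the auxiliary variable, both algorithms of [6] read
$$\dot x_i=\sum_ja_{ij}\big(\hat\phi_j^i-\hat\phi_i^j\big),\tag{4}$$
where $\hat\phi_i^j$ is the value last sent by $i$ to $j$. The sum $\sum_ix_i$ is constant.

Each trigger monitors one held value. It has an error $e$, equal to the held value minus the true value, and a function $h\le e^2$ specified in Sections 3 and 4. Its dynamic variable and triggering rule are
$$\dot\Gamma=-\psi\Gamma-\mu h,\qquad\text{transmit as soon as } h\ge\pi\Gamma.\tag{5}$$
A transmission resets $e$ to zero. The gains $\psi,\mu,\pi>0$ are fixed and common to all triggers. The relation $\psi\ge\pi(2-\mu)$ imposed in [6] is allowed but not needed.

A state is *admissible* if $x$ is feasible and every trigger has $\Gamma>0$ and $h<\pi\Gamma$. It is *synchronized* if, in addition, all errors are zero. The latter is the initialization used in [6].

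**Definition 1.** *A common threshold $c>0$ is safe if, for all costs satisfying Assumption 2, all $D$ and all synchronized initial states, the execution has no Zeno behavior and $x(t)\to x^*$. The critical threshold is the infimum of the thresholds that are not safe. It is denoted by $c_{\rm all}$ or $c_{\rm one}$, according to the strategy.*

**Lemma 1.** *Under Assumptions 1 and 2, consider an execution from an admissible state.*

*(i) Every trigger satisfies $h\le\pi\Gamma$ and $\Gamma(t)\ge\Gamma(0)\exp(-(\psi+\mu\pi)t)$.*

*(ii) If $x$ is bounded on bounded time intervals, the execution exists for all $t\ge0$ and has no Zeno behavior.*

*(iii) Let $W$ be $V$ plus a combination of all dynamic variables with positive coefficients. If $\dot W\le-\kappa(\|\phi\|_L^2+\sum\Gamma)$ between events for some $\kappa>0$, then there is no Zeno behavior and $x(t)\to x^*$ exponentially.*

**Proof.** Rule (5) maintains $h\le\pi\Gamma$, so $\dot\Gamma\ge-(\psi+\mu\pi)\Gamma$. This gives (i).

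If $x$ is bounded on $[0,T)$, so are the held values, $\dot x$ and $\dot\phi$. Between two events of one trigger, $|e|$ must grow from zero to at least $\sqrt{\pi\Gamma}$, which is bounded away from zero by (i). Hence $[0,T)$ contains finitely many events and the execution extends past $T$. This gives (ii).

In (iii), $W$ is continuous at events, and (3) gives $\dot W\le-\kappa'W$ for some $\kappa'>0$. The conclusion follows from (3) and (ii). □

## 3. The One-to-All DET Strategy

In this strategy agent $i$ has a single trigger and a single held value $\hat\phi_i$. Thus
$$\dot x=-L\hat\phi,\qquad e=\hat\phi-\phi,\qquad h_i=e_i^2-c\,q_i(\phi).\tag{6}$$

### 3.1. Convergence

Fix any $\lambda\ge\lambda_n$. Define $\theta$ and $\nu$, and choose $K$, so that
$$\theta=1-\frac{4\,\mathrm{mc}}{n\lambda},\qquad \nu=\min\Big\{1,\frac{\psi}{2\mu\pi}\Big\},\qquad \lambda\|u\|_1\le K\|Lu\|_1\quad\text{for all }u\in\mathbf 1^\perp.\tag{7}$$
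Such a $K$ exists by connectivity, and testing with an eigenvector shows $K\ge1$. Put $B=\lambda I-L$. Then $0\preceq B\preceq\lambda I$ and $0\le\theta<1$. The minimum of $s^\top Bs$ over sign vectors is $\theta\lambda n$.

**Theorem 1.** *Under Assumptions 1 and 2, suppose that*
$$2\lambda c<1+\nu\Big(\frac{\theta}{20K}\Big)^2 .$$
*Then, from every admissible state, the strategy (5), (6) has no Zeno behavior and $x(t)\to x^*$ exponentially.*

The usual argument sums the triggering conditions over the agents, and it stops at $2\lambda c=1$. To go further, we use the conditions agent by agent. The next lemma shows that the dissipation can be small only if $e$ is close to a multiple of a sign vector that nearly attains the eigenvalue bound.

**Lemma 2.** *Let $\theta>0$, $\varepsilon=\theta/(20K)$ and $\eta=2\lambda c-1\in[0,\varepsilon^2]$. For all $\phi,e\in\mathbb R^n$, with $h_i$ as in (6),*
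$$S:=\|\phi+e\|_L^2+e^\top Be+\lambda\sum_ih_i^+\ \ge\ \varepsilon^2\|\phi\|_L^2.$$

**Proof.** Suppose not. By homogeneity, assume $\|\phi\|_L=1$ and $S<\varepsilon^2$. Note that $\varepsilon\le1/20$. The triangle inequality gives $1-\varepsilon\le\|e\|_L\le1+\varepsilon$. Since $\lambda\|e\|^2=\|e\|_L^2+e^\top Be$,
$$(1-\varepsilon)^2\le\lambda\|e\|^2\le(1+2\varepsilon)^2.\tag{8}$$

Let $u_i=e_i^2$. The identity $e_i^2-e_j^2=2e_i(e_i-e_j)-(e_i-e_j)^2$ gives $(Lu)_i=2e_i(Le)_i-q_i(e)$. Substituting $L=\lambda I-B$ and $2\lambda e_i^2=2\lambda h_i+(1+\eta)q_i(\phi)$ yields
$$(Lu)_i=2\lambda h_i+\eta\,q_i(\phi)+\big[q_i(\phi)-q_i(e)\big]-2e_i(Be)_i.\tag{9}$$
Summed over $i$, the positive parts of the first two terms are each at most $2\varepsilon^2$. For the other two, the Cauchy–Schwarz inequality and $B^2\preceq\lambda B$ give
$$\sum_i|q_i(\phi)-q_i(e)|\le2\|\phi+e\|_L\|\phi-e\|_L\le2\varepsilon(2+\varepsilon),$$
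$$2\sum_i|e_i(Be)_i|\le2\sqrt{\lambda\|e\|^2\,e^\top Be}\le2\varepsilon(1+2\varepsilon).$$
Therefore $\sum_i(Lu)_i^+\le6\varepsilon+10\varepsilon^2\le7\varepsilon$. The entries of $Lu$ sum to zero, so $\|Lu\|_1\le14\varepsilon$.

Let $r=\|e\|/\sqrt n$, and let $s$ be a sign vector with $s_ie_i\ge0$ for all $i$. We have $(|e_i|-r)^2\le|e_i^2-r^2|$ and $u-r^2\mathbf 1\in\mathbf 1^\perp$. Hence (7) gives
$$\lambda\|e-rs\|^2\le\lambda\|u-r^2\mathbf 1\|_1\le14K\varepsilon .$$
By the triangle inequality for the seminorm defined by $B$,
$$\theta\lambda\|e\|^2=\theta\lambda nr^2\le(rs)^\top B(rs)\le\big(\varepsilon+\sqrt{14K\varepsilon}\big)^2\le16K\varepsilon=0.8\,\theta .$$
This contradicts (8), which gives $\lambda\|e\|^2>0.9$. □

**Proof of Theorem 1.** Define
$$W=V+\frac{\lambda}{2\mu}\sum_i\Gamma_i,\qquad\eta=2\lambda c-1 .$$
From (6), $2\dot V=-2\phi^\top L\hat\phi=\|e\|_L^2-\|\phi\|_L^2-\|\hat\phi\|_L^2$. From (1), $\sum_ih_i=\|e\|^2-2c\|\phi\|_L^2$. Thus
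$$2\dot W=\eta\|\phi\|_L^2-\|\hat\phi\|_L^2-e^\top Be-\frac{\lambda\psi}{\mu}\sum_i\Gamma_i.\tag{10}$$
If $\eta<0$, Lemma 1(iii) applies at once.

Otherwise $\theta>0$ and $0\le\eta<\nu\varepsilon^2$. Lemma 1(i) gives $\pi\Gamma_i\ge h_i^+$, so $\frac{\psi}{2\mu}\Gamma_i\ge\nu h_i^+$. Using this on half of the last term of (10), and then Lemma 2, we obtain
$$2\dot W\le\eta\|\phi\|_L^2-\nu S-\frac{\lambda\psi}{2\mu}\sum_i\Gamma_i\le-(\nu\varepsilon^2-\eta)\|\phi\|_L^2-\frac{\lambda\psi}{2\mu}\sum_i\Gamma_i .$$
Lemma 1(iii) applies again. □

### 3.2. Divergence and the Critical Threshold

Failure arises as follows. The dynamic variables keep the agents silent during an initial period. After that, the disagreement grows so fast that the errors never reach their thresholds.

**Lemma 3.** *Let Assumption 1 hold and let $f_i(x_i)=\alpha_ix_i^2+\beta_ix_i+\gamma_i$ with $\alpha_i>0$. Suppose that $w\ne0$ satisfies*
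$$\sum_i\frac{w_i}{\alpha_i}=0,\qquad c\,q_i(w)>w_i^2\quad\text{whenever }w_i\ne0.\tag{11}$$
*Then, for any values $\Gamma_i(0)>0$, there are synchronized initial states with $x(0)$ arbitrarily close to $x^*$ from which no agent transmits again and $\|x(t)\|\to\infty$.*

**Proof.** By (11), there is $y$ with $(Ly)_i=-w_i/(2\alpha_i)$. Add a constant to $y$ so that $\sum_iy_i/\alpha_i=0$. For $\rho>0$, start from the feasible point $x_i(0)=x_i^*+\rho y_i/(2\alpha_i)$. Until the first event,
$$\phi(t)=\phi^*\mathbf 1+\rho(y+tw),\qquad h_i(t)=\rho^2g_i(t),\qquad g_i(t)=t^2w_i^2-c\,q_i(y+tw).$$
If $w_i=0$, then $g_i\le0$. Otherwise $g_i$ is a quadratic with negative leading coefficient. Hence there are $T,M>0$, independent of $\rho$, such that all $g_i\le M$ on $[0,T]$ and all $g_i\le0$ on $[T,\infty)$.

For small $\rho$, (5) gives on $[0,T]$
$$\Gamma_i(t)\ge\Gamma_i(0)\exp(-\psi T)-\mu\rho^2MT>\rho^2M/\pi,\tag{12}$$
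so no event occurs there. For $t\ge T$ we have $h_i\le0$ and $\dot\Gamma_i\ge-\psi\Gamma_i$, so $h_i<\pi\Gamma_i$ forever. Thus the formula for $\phi(t)$ holds for all $t$. □

**Theorem 2.** *Under Assumption 1, take $\lambda=\lambda_n$ in (7). Then*
$$\frac{1+\nu\big(\theta/(20K)\big)^2}{2\lambda_n}\ \le\ c_{\rm all}\ \le\ \min\Big\{\frac1\Lambda,\ \frac{d_{\max}}{\lambda_n^2}\Big\},\tag{13}$$
*and no threshold above the right-hand side is safe. Moreover:*

*(i) $c_{\rm all}\le n/(8\,\mathrm{mc})$ and $c_{\rm all}<1/\lambda_n$;*

*(ii) $c_{\rm all}=1/(2\lambda_n)$ if and only if $\mathrm{mc}=n\lambda_n/4$;*

*(iii) if $\mathcal G$ is unweighted and $n\ge3$, no threshold above $2/9$ is safe.*

**Proof.** The lower bound in (13) is Theorem 1.

Let $w$ be an eigenvector for $\lambda_n$. Then $\sum_iw_i=0$, and (1) gives $\lambda_n^2w_i^2\le d_{\max}q_i(w)$. So (11) holds with equal $\alpha_i$ whenever $c>d_{\max}/\lambda_n^2$.

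Next, let $w$ attain the maximum in (2). The first-order condition is
$$\sum_ja_{ij}|w_i-w_j|(w_i-w_j)=\Lambda|w_i|w_i .$$
Taking absolute values gives $q_i(w)\ge\Lambda w_i^2$, and summing over $i$ gives $\sum_i|w_i|w_i=0$. Choose $\alpha_i=1/|w_i|$ where $w_i\neq0$, and $\alpha_i=1$ elsewhere. Then (11) holds whenever $c>1/\Lambda$. Lemma 3 now proves the upper bound.

For (i), use (2) and $\lambda_n\ge\frac n{n-1}d_{\max}$. The latter follows by testing $L$ on the indicator of a node minus its mean.

For (ii), if $\theta=0$, then $n/(8\,\mathrm{mc})=1/(2\lambda_n)$ and the bounds meet. If $\theta>0$, the lower bound in (13) exceeds $1/(2\lambda_n)$.

For (iii), $\mathcal G$ contains a star with $d_{\max}\ge2$ edges. Hence $\lambda_n\ge d_{\max}+1$ and $d_{\max}/\lambda_n^2\le2/9$. □

**Remark 1.** By part (iii), Theorem 1 of [6] fails as stated, even for identical quadratic costs. Its proof is referred to the one-to-one case. However, a broadcast error enters all the edges at agent $i$, which introduces a factor $d_i$. The normalization of [5] includes this factor.

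The exact value can also be found on some graphs where the eigenvalue bound is not tight.

**Proposition 1.** *Let $\mathcal G$ be connected and bipartite, with all degrees equal to $d'$ on one side and $d''$ on the other. Then $c_{\rm all}=(\sqrt{d'}+\sqrt{d''})^{-2}$.*

**Proof.** By (1) and Young's inequality,
$$|e_i(L\phi)_i|\le\sqrt{cd_i}\,q_i(\phi)+\tfrac12\sqrt{d_i/c}\;h_i .$$
Since $\dot V=-\|\phi\|_L^2-e^\top L\phi$, the function $W=V+\frac1{2\mu}\sum_i\sqrt{d_i/c}\,\Gamma_i$ satisfies
$$\dot W\le-\big(1-\sqrt{cd'}-\sqrt{cd''}\big)\|\phi\|_L^2-\psi(W-V).$$
Lemma 1(iii) gives the lower bound.

For the upper bound, let $w_i=\sqrt{d'}$ on the first side and $w_i=-\sqrt{d''}$ on the second. Then $q_i(w)=(\sqrt{d'}+\sqrt{d''})^2w_i^2$ and $\sum_i|w_i|w_i=0$. Apply Lemma 3 with $\alpha_i=1/|w_i|$. □

**Remark 2.** By Theorem 2, $1/(2\lambda_n)$ is always within a factor two of $c_{\rm all}$. This factor is sharp, because unweighted stars have $2\lambda_nc_{\rm all}=2n/(1+\sqrt{n-1})^2\to2$.

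### 3.3. Computational Complexity

**Theorem 3.** *Fix $\psi,\mu,\pi>0$. There is $\delta>0$ such that, given a connected unweighted graph and a rational $c_0>0$, it is NP-hard to distinguish the following cases:*

*(a) $c_{\rm all}=c_0$, and for every $c>c_0$ some synchronized execution with costs $f_i=x_i^2/2$ diverges;*

*(b) $c_{\rm all}\ge(1+\delta)c_0$.*

*In particular, deciding whether a given threshold is safe is coNP-hard.*

**Proof.** We use a result of Feige [13, Proposition 2.1.2]. Consider CNF formulas in which each clause has three literals on distinct variables and each variable occurs in exactly five clauses. For some constant $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\varepsilon_0$ of the clauses. Call the latter *far from satisfiable*.

**(i) A weighted graph.** Let the formula have $k$ clauses, and hence $3k/5$ variables. For each clause $C$, add three variables $y_C,z_C,o_C$. Create two nodes $v,\bar v$ for each variable $v$. This gives $N=36k/5\ge36$ nodes.

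Let $T_C$ consist of the three literals of $C$ together with $y_C,z_C,o_C$, and let $\bar T_C$ consist of their complements. Write $s(T)=\sum_{i\in T}s_i$. Define a symmetric matrix $B_0$ by requiring, for $s\in\mathbb R^N$,
$$s^\top B_0s=\sum_C\big[s(T_C)^2+s(\bar T_C)^2\big]+\frac1k\sum_{C,C'}(s_{o_C}+s_{\bar o_{C'}})^2+\sum_v\omega_v(s_v+s_{\bar v})^2.\tag{14}$$
Here $\omega_v=1$ for the original variables, $\omega_v=13$ for $y_C,z_C$, and $\omega_v=12$ for $o_C$.

The matrix $B_0$ is positive semidefinite and entrywise nonnegative. Its row sums for the three types of node are $30+2$, $6+26$ and $6+2+24$, so all equal 32. Its diagonal entries are 6 or 14. Put
$$B_H=B_0+\frac{32}N\mathbf 1\mathbf 1^\top,\qquad L_H=64I-B_H.$$
Then $L_H$ is the Laplacian of a weighted graph $H$, with weights $a_{ij}=(B_H)_{ij}$ for $i\ne j$. The diagonal entries of $B_H$ lie in $[6,15]$, so the degrees lie in $[49,58]$. For $u\in\mathbf 1^\perp$,
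$$\|L_Hu\|_1\ge64\|u\|_1-\|B_0u\|_1\ge32\|u\|_1.\tag{15}$$

Suppose the formula is satisfiable. Encode a satisfying assignment with true $=1$ and false $=-1$, and set $s_{o_C}=-1$. The literals of $C$ sum to $-1$, $1$ or $3$, so $s_{y_C},s_{z_C}\in\{-1,1\}$ can be chosen to make $s(T_C)=0$. Finally set $s_{\bar v}=-s_v$ for all $v$. All squares in (14) vanish and $\mathbf 1^\top s=0$. Hence $B_Hs=0$.

Suppose instead that the formula is far from satisfiable, and let $s$ be any sign vector. Replacing $s$ by $-s$ if necessary, assume that at least half of the entries $s_{\bar o_{C'}}$ equal 1. Read an assignment from the entries $s_v$ of the original variables. Each violated clause $C$ falls under one of three cases:

- One of its variables has $s_v=s_{\bar v}$. This contributes 4 to (14), shared among at most five clauses.
- We have $s_{o_C}=1$. The terms of the middle sum with first index $C$ contribute at least 2.
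- Neither holds. Then four entries in $T_C$ equal $-1$, so $s(T_C)^2\ge4$.

Therefore
$$s^\top B_Hs\ge\tfrac45\varepsilon_0k=\varepsilon_0N/9\qquad\text{for every sign vector }s.\tag{16}$$

**(ii) Removing the weights.** Let $b=Nk$, so that all $ba_{ij}$ are integers. Choose a prime $p\in[64b,128b]$. The unweighted graph $\mathcal G$ has the $Np^2$ nodes $(i,\xi,\zeta)$, where $i$ is a node of $H$ and $\xi,\zeta\in\mathbb F_p$. For $i\ne j$, join $(i,\xi,\zeta)$ to $(j,\xi',\zeta')$ when
$$\zeta+\zeta'-\xi\xi'\in\{1,\dots,ba_{ij}\}\pmod p.$$
The construction takes polynomial time. Call the nodes with a given $i$ a *fiber*. Write the Laplacian of $\mathcal G$, divided by $pb$, as $\tilde L=\Delta-A$, where $\Delta$ is its diagonal part.

For $\ell\in\mathbb F_p$, let $P_\ell$ be the 0–1 matrix of the relation $\zeta+\zeta'-\xi\xi'=\ell$. This is a standard point–line incidence matrix, with row and column sums $p$. Two distinct rows share one column if their $\xi$ differ, and none otherwise. Hence
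$$P_\ell P_\ell^\top=pI+\mathbf 1\mathbf 1^\top-I_p\otimes\mathbf 1_p\mathbf 1_p^\top,$$
and $P_\ell$ has norm at most $\sqrt p$ on zero-sum vectors. The $(i,j)$ block of $A$ thus has row and column sums $a_{ij}$, and norm at most $a_{ij}/\sqrt p$ on zero-sum vectors.

It follows that $\tilde L$ acts as $L_H$ on vectors that are constant on fibers. Their orthogonal complement $Z$ is invariant under $\Delta$ and $A$, and
$$49I\preceq\Delta\preceq58I,\qquad\|A|_Z\|\le58/\sqrt p\le1 .$$
Thus $\tilde B=64I-\tilde L$ is positive semidefinite, and $\tilde B\succeq5I$ on $Z$. We may therefore take $\lambda=64pb$ in (7).

**(iii) The constant $K$.** The matrix $R=A\Delta^{-1}$ is column stochastic and preserves $Z$. For $u\in Z$,
$$\|R^4u\|_1\le\sqrt{Np^2}\,\Big(\frac{58}{49\sqrt p}\Big)^4\|u\|\le\frac12\|u\|_1 .$$
So $\sum_{j\ge0}R^j$ has $\ell_1$ norm at most 8 on $Z$. Since $\tilde L=(I-R)\Delta$, we get $49\|u\|_1\le8\|\tilde Lu\|_1$ on $Z$.

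Split a general $u\in\mathbf 1^\perp$ as $u'+u''$, with $u'$ constant on fibers and $u''\in Z$. Averaging over fibers commutes with $\tilde L$ and does not increase the $\ell_1$ norm. Hence $\|\tilde Lu'\|_1\le\|\tilde Lu\|_1$ and $\|\tilde Lu''\|_1\le2\|\tilde Lu\|_1$. Together with (15),
$$64\|u\|_1\le\Big(2+\frac{64\cdot16}{49}\Big)\|\tilde Lu\|_1\le23\|\tilde Lu\|_1 .$$
So $\mathcal G$ is connected, and (7) holds with $K=23$.

**(iv) The two cases.** Put $c_0=1/(2\lambda)$. If the formula is satisfiable, the vector from step (i) extends along fibers to a sign vector $s$ with $Ls=\lambda s$. Then $\mathbf 1^\top s=0$ and $q_i(s)=2s_i(Ls)_i=2\lambda$ at every node. Theorem 1 and Lemma 3 give case (a).

If the formula is far from satisfiable, let $s$ be any sign vector on $\mathcal G$, with vector of fiber means $\bar s\in[-1,1]^N$. Let $s'$ be a random sign vector on $H$ with independent entries and mean $\bar s$. The diagonal entries of $B_H$ are at most 15, so (16) gives
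$$\frac{s^\top\tilde Bs}{p^2}\ \ge\ \bar s^\top B_H\bar s+5\sum_i(1-\bar s_i^2)\ \ge\ \frac13\,\mathbb E\big[s'^\top B_Hs'\big]\ \ge\ \frac{\varepsilon_0N}{27}.$$
Hence $\theta\ge\varepsilon_0/1728$. Theorem 1 gives case (b) for any rational $\delta\in(0,10^{-12}\nu\varepsilon_0^2]$.

Finally, the threshold $(1+\delta/2)c_0$ is safe in case (b) and not in case (a). □

## 4. The One-to-One DET Strategy

Now each directed link $(i,j)$ has its own trigger (5), with dynamic variable $\Gamma_{ij}$ and
$$e_i^j=\hat\phi_i^j-\phi_i,\qquad h_{ij}=(e_i^j)^2-c_{ij}(\phi_i-\phi_j)^2,\qquad c_{ij}>0.\tag{17}$$
Put $\sigma_{ij}=\sqrt{c_{ij}}$. Let $L_\sigma$ be the Laplacian with the possibly negative edge weights $a_{ij}(1-\sigma_{ij}-\sigma_{ji})$.

**Theorem 4.** *Under Assumptions 1 and 2, the strategy (4), (5), (17) has the following properties.*

*(i) If $L_\sigma$ is positive definite on $\mathbf 1^\perp$, then from every admissible state there is no Zeno behavior and $x(t)\to x^*$ exponentially.*

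*(ii) Otherwise, for any costs, there is an admissible state with $x\ne x^*$ from which $x$ never moves.*

*(iii) If all $c_{ij}$ equal $c>1/4$, some synchronized execution with quadratic costs diverges.*

*Consequently, $c_{\rm one}=1/4$.*

**Proof.** (i) From (4),
$$\dot V=-\|\phi\|_L^2-\sum_{(i,j)}a_{ij}(\phi_i-\phi_j)e_i^j .$$
Young's inequality gives
$$|(\phi_i-\phi_j)e_i^j|\le\sigma_{ij}(\phi_i-\phi_j)^2+\frac{h_{ij}}{2\sigma_{ij}}.$$
Hence $W=V+\sum_{(i,j)}a_{ij}\Gamma_{ij}/(2\mu\sigma_{ij})$ satisfies
$$\dot W\le-\phi^\top L_\sigma\phi-\psi(W-V).$$
By hypothesis, $L_\sigma$ dominates a positive multiple of $L$, so Lemma 1(iii) applies.

(ii) The least eigenvalue of $L_{\tau\sigma}$ on $\mathbf 1^\perp$ is positive at $\tau=0$ and nonpositive at $\tau=1$. So there are $\tau\in(0,1]$ and a nonzero $v\in\mathbf 1^\perp$ with $L_{\tau\sigma}v=0$. Each $f_i'$ is an increasing bijection of $\mathbb R$, so there is a feasible $x$ for which $\phi-v$ is a constant vector. This $x$ is not optimal.

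Choose any $\Gamma_{ij}(0)>0$ and set
$$\hat\phi_i^j=\phi_i-\tau\sigma_{ij}(v_i-v_j).$$
Then $\dot x=-L_{\tau\sigma}v=0$ and $h_{ij}=(\tau^2-1)c_{ij}(v_i-v_j)^2\le0$. The dynamic variables stay positive, so no event occurs.

(iii) Let the sign vector $s$ be a proper two-coloring of a spanning tree. Put $b_i=\sum_{j:s_j\ne s_i}a_{ij}>0$, so that $\sum_ib_is_i=0$. Take $f_i=x_i^2/(4b_i)$ and equal values $\Gamma_{ij}(0)$. Start from the synchronized state with $\phi(0)=\phi^*\mathbf 1+\rho s$, which is feasible. We verify that, for small $\rho>0$, the execution is
$$\phi(t)=\phi^*\mathbf 1+\rho(1-t)s .$$

On an edge with $s_i=s_j$, the two triggers see identical data and transmit simultaneously. Such an edge carries no flow.

On an edge with $s_i\ne s_j$, we have $h_{ij}=\rho^2[t^2-4c(1-t)^2]$. The leading coefficient is negative, so the argument at (12) shows that these links never transmit.

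Thus $\dot x_i=-2\rho b_is_i$ and $\dot\phi_i=-\rho s_i$, as claimed. By Lemma 1(ii), the execution exists for all time.

For a common threshold $c$, we have $L_\sigma=(1-2\sqrt c)L$. Parts (i) and (iii) therefore give $c_{\rm one}=1/4$. □

**Remark 3.** The condition in (i) is a linear matrix inequality in the $\sigma_{ij}$. On a tree it says that $\sigma_{ij}+\sigma_{ji}<1$ on every edge. On other graphs, accurate links can compensate for inaccurate ones. As the other thresholds tend to zero, the condition on one edge becomes $\sigma_{ij}+\sigma_{ji}<1/(a_{ij}R_{ij})$, where $R_{ij}$ is the effective resistance; compare [14]. On the unweighted complete graph this limit is $n/2$.

**Remark 4.** The endpoint $c=1/4$, included in [6, Theorem 2], need not be safe. Take the unweighted path on four nodes, with $f_i=x_i^2/2$, equal $\Gamma_{ij}(0)$, and the synchronized start $x(0)=(1,0,0,-1)$. By symmetry $\phi_3=-\phi_2$, so $h_{23}=h_{32}=0$ and the middle links never transmit. Hence $x_1+x_2\equiv1$, whereas $x^*=0$.

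## 5. Numerical Example

All values in this section come from closed-form expressions. Cases 1 and 2 use the four-node cycle of [6] with unit weights, together with its data $\alpha=(0.5,1.5,3,1)$, $\beta=(3,4,5,2)$ and $D=145$.

**Case 1. One-to-all DET**

For this graph, Theorem 2(ii) gives $c_{\rm all}=1/8$. Take $c=0.2$, $\psi=1.5$, $\mu=0.5$, $\pi=1$ and $\Gamma(0)=(4,3,8,6)$. These values meet the hypotheses of [6, Theorem 1]. Start from the synchronized state
$$\phi(0)=\phi_0\mathbf 1+(-0.24,\,-0.028,\,-0.04,\,0.028),$$
where $\phi_0\approx75.704$ is fixed by the demand. Until the first event,
$$\dot\phi=(0.48,\,-0.672,\,0.48,\,-0.672).$$

Each $h_i$ is then a concave quadratic in $t$. The largest maximum is that of
$$h_4(t)=(0.672t)^2-0.2\big[(1.152t-0.268)^2+(1.152t-0.068)^2\big].$$
All four are below $0.061$ for all $t$, and are negative for $t\ge2$. On $[0,2]$, the estimate (12) gives $\Gamma_i\ge3\exp(-3)-0.061>0.088$. So no event ever occurs, and the allocation diverges linearly.

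**Case 2. One-to-one DET**

Give both directions of three edges the threshold $0.01$, and both directions of the fourth edge the threshold $c$. The signed weights are $0.8$, $0.8$, $0.8$ and $1-2\sqrt c$. The three positive edges in series have conductance $0.8/3$. By Theorem 4, convergence from all admissible states holds exactly when $1-2\sqrt c>-0.8/3$, that is, when $c<361/900\approx0.401$.

**Case 3. One-to-all vs. one-to-one**

Table 2 collects consequences of Theorem 2, Proposition 1 and Theorem 4. On complete graphs, whether the spectral value $1/(2n)$ is critical depends on the parity of $n$. On large stars, the critical value is almost four times the degree-based bound $1/(4d_{\max})$ for a common threshold.

**Table 2.** Critical thresholds of connected unweighted graphs.

| Graph | $1/(4d_{\max})$ | $c_{\rm all}$ | $c_{\rm one}$ |
|---|---|---|---|
| Bipartite, $d$-regular | $\frac1{4d}$ | $\frac1{4d}$ | $\frac14$ |
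| Star | $\frac1{4(n-1)}$ | $\frac1{(1+\sqrt{n-1})^2}$ | $\frac14$ |
| Complete, $n$ even | $\frac1{4(n-1)}$ | $\frac1{2n}$ | $\frac14$ |
| Complete, $n$ odd | $\frac1{4(n-1)}$ | in $\big(\frac1{2n},\frac n{2(n^2-1)}\big]$ | $\frac14$ |
| Petersen | $\frac1{12}$ | in $\big(\frac1{10},\frac5{48}\big]$ | $\frac14$ |

## 6. Conclusions

On connected undirected graphs, the two DET strategies have critical thresholds of different kinds. In the one-to-one strategy each error acts on a single edge, and the critical common threshold is 1/4. In the one-to-all strategy an agent's error has the same sign on all its edges. This ties the critical threshold to the maximum cut and makes it NP-hard to approximate within some constant factor, although one eigenvalue gives it within a factor of two.

Three questions remain open. The first is the best polynomial-time approximation ratio for $c_{\rm all}$; the constant $\delta$ obtained here is very small. The second is the exact region of link-dependent thresholds for synchronized starts, since Theorem 4(ii) uses nonzero initial errors. The third is the critical threshold when the disagreement in the trigger is computed from held values, whereas [6] and this paper use current values.
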